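# On Best-of-Both-Worlds Fairness for Every Attitude to Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study lotteries over allocations of indivisible goods among $n$ agents with additive valuations. Best-of-Both-Worlds guarantees usually compare lotteries by their expectations, so they do not protect an agent who cares about risk. Babaioff and Grofman showed that one natural remedy, minimizing variances, can destroy ex-post fairness. We ask instead for a *risk-proof* lottery, one that is envy-free under every attitude to risk at once: by each agent's valuation, her bundle first-order stochastically dominates every other agent's bundle.

Handing out the bundles of a partition at random is risk-proof, but may leave an agent $\Omega(\sqrt n)$ goods short of her proportional share. Our main result is that some risk-proof lottery always **allocates all goods and is proportional up to 24 goods ex-post**, for every $n$. We construct two more risk-proof lotteries that allocate all goods. One gives every agent half of her 1-out-of-$(n+O(\log n))$ maximin share. The other, for $n\ge4$, is envy-free up to four goods and a factor of four.

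If goods may stay unallocated, risk-proofness is compatible with EF1 while leaving out fewer than $n$ goods. Separately, it is compatible with EFX together with half of the ordinary maximin share. These are existence results. Whether EF1, or a constant fraction of the ordinary maximin share, is attainable with all goods allocated remains open.

## 1 Introduction

When goods are indivisible, an exactly fair allocation need not exist. The Best-of-Both-Worlds (BoBW) approach looks for a lottery that is exactly fair before it is drawn (ex-ante) and approximately fair in every outcome (ex-post). For additive valuations, ex-ante envy-freeness is compatible with ex-post envy-freeness up to one good (EF1) [1]. Ex-ante proportionality is compatible with half of the maximin share (MMS) ex-post [2].

These ex-ante guarantees assume that agents are risk-neutral. Suppose that Alice, Bob and Carol agree that six goods are worth $1,\dots,6$, and that one of the following rows is drawn uniformly.

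| Alice | Bob | Carol | Values |
|---|---|---|---|
| $\{6,1\}$ | $\{5,3\}$ | $\{4,2\}$ | $7,8,6$ |
| $\{5,2\}$ | $\{4,1\}$ | $\{6,3\}$ | $7,5,9$ |
| $\{4,3\}$ | $\{6,2\}$ | $\{5,1\}$ | $7,8,6$ |

Every row is EF1, and every agent receives every good with probability $1/3$. Yet Alice gets $7$ for sure, while the others get gambles with mean $7$. If Bob and Carol are strictly risk-averse, both envy Alice before the draw.

Babaioff and Grofman [3] brought risk into the BoBW framework by minimizing the sum of the agents' variances subject to ex-ante proportionality. They showed that this is fair ex-post for identical valuations, but can fail already for two different agents and two goods. Several other variance-based objectives fail as well. Behind their work lies a question that does not depend on the objective: *can a lottery treat the agents' risks fairly and still be fair in every outcome?*

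### 1.1 Risk-Proof Lotteries and Our Contributions

We compare entire distributions rather than their first two moments. A lottery is *risk-proof* if

$$\Pr[v_i(A_i)\ge x]\ \ge\ \Pr[v_i(A_j)\ge x]\qquad\text{for all agents } i,j \text{ and all } x.$$

Such a lottery is ex-ante envy-free for every nondecreasing utility of value, so the designer need not know anyone's attitude to risk. If it allocates all goods, it is also ex-ante proportional.

The obvious risk-proof lotteries are the *symmetric* ones, in which all agents' bundles have the same distribution. The cyclic shifts used in [3] for identical valuations are an example. In a symmetric lottery every bundle must suit every agent, and this costs $\Omega(\sqrt n)$ goods in the worst case (Proposition 3.1). Our main result removes the dependence on $n$.

**Theorem 1.1 (Main Result).** *For any number of agents with additive valuations, there is a risk-proof distribution in which every outcome allocates all goods and is proportional up to 24 goods.*

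The method also gives guarantees for maximin shares and for envy. For large $n$, symmetric lotteries achieve neither of them.

**Theorem 1.2 (Maximin Shares and Envy).** *Consider $n$ agents with additive valuations. For each property below there is a risk-proof distribution in which every outcome allocates all goods and has that property.*

1. *Every agent gets at least half of her 1-out-of-$d$ maximin share, where $d=n+\lceil 32\ln(4n)\rceil$.*
2. *For $n\ge4$: every agent values her bundle at no less than a quarter of any other bundle, after at most four goods are removed from the latter.*

The proofs start from lotteries that may leave goods unallocated. For these, the standard ex-post notions hold without relaxation.

**Theorem 1.3 (Partial Allocations).**

1. *For monotone valuations, there is a risk-proof distribution over EF1 partial allocations, each leaving at most $n-1$ goods unallocated.*
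2. *For additive valuations, there is a risk-proof distribution over EFX partial allocations, each giving every agent at least $\frac n{2n-1}$ of her truncated proportional share, and hence of her MMS.*

To prove Theorem 1.3, we let every agent choose from a random menu with a common distribution. We tune the menus so that the choices can always be served together.

The main difficulty is allocating what is left. Giving the leftovers to a random agent preserves envy-freeness in expectation. It does not preserve risk-proofness, because the leftovers are correlated with the recipient's own bundle. We remove this correlation exactly: two random agents take the leftovers, and they exchange their bundles with probability $1-1/n$.

These two agents may now hold bundles that they did not choose. To protect them, we build all bundles around a nearly balanced partition whose errors, for all agents and all bundles, are covered by a single set of $O(n)$ goods. Setting aside two such sets costs each agent only $O(1)$ goods of her share. We have not optimized the constants, and we make no claim about running time.

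### 1.2 Additional Related Work

**Best of Both Worlds.** The lottery of Aziz, Freeman, Shah and Vaish [1] is "SD-envy-free". That notion concerns the probabilities of receiving individual goods. The example above satisfies it, so it does not imply risk-proofness. Ma, Tao and Wang [15] combine envy-freeness and truthfulness, both in expectation, with $1/6$ of the MMS ex-post.

An agent with a known concave utility has a subadditive valuation over bundles. For such agents, Feldman, Mauras, Narayan and Ponitka [11] obtain ex-ante $\frac12$-envy-freeness with ex-post EF1. Kavitha et al. [13] obtain ex-ante $\frac12$-envy-freeness for monotone valuations, with ex-post EFX and an unenvied set of unallocated goods, as in [8]. Our ex-post guarantees are weaker than these in some respects. Our ex-ante guarantee is exact and holds for all utilities simultaneously.

**Stochastic Dominance.** Risk-proofness is not a new definition. It is the *ordinal envy-freeness* of Bogomolnaia and Moulin [6], applied to bundles. The closest result we know is due to Nguyen, Teytelboym and Vardi [18], who combine it with ex-post EF1 and efficiency through a market with random incomes. Their outcomes may exceed the supply of a good by up to one less than the largest bundle size. Our random menus follow their use of identically distributed budgets, but our outcomes respect supply exactly, and we do not obtain efficiency. Becker, Brandt and Rammohan [5] study the assignment of single objects beyond expected utility.

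**Discrepancy.** Manurangsi and Suksompong [17] show that some partition is balanced for all agents up to $O(\sqrt n)$ goods. Our lower bound for symmetric lotteries adapts the Hadamard construction of Manurangsi and Meka [16]. Our main proof applies the multicolor Beck–Fiala theorem [4, 10] after scaling the valuations by a Nash-welfare program.

**Techniques for Partial Allocations.** Proposition 4.4 is a continuous analogue of the procedure of Lipton et al. [14], which adds goods to unenvied bundles. Combining the KKM lemma with the Birkhoff–von Neumann theorem goes back to Gale [12]. Cookson et al. [9] use lotteries over disjoint pools of goods to find balanced deterministic allocations.

### 1.3 Paper Organization

Section 2 gives definitions. Section 3 shows the limits of symmetric distributions. Section 4 constructs distributions over partial allocations. Section 5 proves the main result, and Section 6 treats maximin shares and envy. Section 7 concludes.

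## 2 Preliminaries

### 2.1 The Model and Basic Notations

There is a finite set $\mathcal M$ of goods and a set $\mathcal N=[n]$ of agents, with $n\ge2$. Agent $i$ has a monotone valuation $v_i:2^{\mathcal M}\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is *additive* if $v_i(S)=\sum_{g\in S}v_i(g)$ for all $S$. In that case, for a vector $z$ indexed by goods, we write $v_i\cdot z=\sum_g v_i(g)z_g$ and $|z|=\sum_g z_g$.

A *partial allocation* $A=(A_1,\dots,A_n)$ consists of pairwise disjoint bundles. It is an *allocation* if their union is $\mathcal M$.

### 2.2 Fairness Criteria

**Definition 2.1 (Proportionality up to $c$ Goods).** Let $\mathrm{PS}_i=v_i(\mathcal M)/n$. An allocation is *PROP$c$* if for every $i$ there is $X\subseteq\mathcal M\setminus A_i$ with $|X|\le c$ and $v_i(A_i\cup X)\ge \mathrm{PS}_i$.

**Definition 2.2 (Maximin and Truncated Shares [7, 2]).** The *1-out-of-$d$ maximin share* $\mathrm{MMS}_i^d$ is the largest $\tau$ such that $\mathcal M$ can be partitioned into $d$ bundles, each worth at least $\tau$ to $i$. For additive $v_i$, the *truncated proportional share* is

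$$\mathrm{TPS}_i^d=\max\Big\{\tau\ge0:\ \sum_{g\in\mathcal M}\min(v_i(g),\tau)\ge d\tau\Big\}.$$

The ordinary MMS and TPS are the case $d=n$.

By continuity, the defining inequality is an equality at $\tau=\mathrm{TPS}_i^d$. A bundle worth at least $\tau$ is still worth at least $\tau$ after each good is capped at $\tau$. Hence $\mathrm{TPS}_i^d\ge\mathrm{MMS}_i^d$.

**Definition 2.3 (Relaxations of Envy-Freeness).** A partial allocation is *$\alpha$-EF$c$* if for all $i,j$ there is $X\subseteq A_j$ with $|X|\le c$ and $v_i(A_i)\ge\alpha\, v_i(A_j\setminus X)$. *EF1* is the case $\alpha=c=1$. It is *EFX* if $v_i(A_i)\ge v_i(A_j\setminus\{g\})$ for all $i,j$ and all $g\in A_j$.

### 2.3 Allocations and Distributions

A random variable $X$ *dominates* $Y$ if $\Pr[X\ge x]\ge\Pr[Y\ge x]$ for all $x$. Equivalently, $\mathbb E\,u(X)\ge\mathbb E\,u(Y)$ for every nondecreasing $u$. Dominance is preserved by mixtures with common weights and by sums of independent variables.

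**Definition 2.4 (Risk-Proofness).** A distribution over partial allocations is *risk-proof* if $v_i(A_i)$ dominates $v_i(A_j)$ for all $i,j$.

An *outcome* is a member of the support, and a property holds *ex-post* if it holds in every outcome. If valuations are additive and all goods are allocated, summing $\mathbb E\,v_i(A_i)\ge\mathbb E\,v_i(A_j)$ over $j$ gives $\mathbb E\,v_i(A_i)\ge\mathrm{PS}_i$.

We use three standard results.

- **Birkhoff–von Neumann.** A nonnegative matrix whose row and column sums are at most $1$ is the matrix of edge probabilities of a random matching.
- **KKM lemma.** Let $K_j$, for $j$ in a finite set $I$, be closed subsets of the simplex of probability vectors on $I$. If every vector $p$ lies in some $K_j$ with $p_j>0$, then $\bigcap_jK_j\ne\emptyset$.
- **Chernoff bounds.** If $X$ is a sum of independent $[0,1]$-valued variables and $\mathbb EX=\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$ and $\Pr[X\ge2\mu]\le e^{-\mu/3}$.

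## 3 Symmetric Distributions

A distribution over allocations is *symmetric* if $A_1,\dots,A_n$ are identically distributed. It is then risk-proof, but its ex-post guarantees must deteriorate with $n$.

**Proposition 3.1 (Limits of Symmetry).** *For every $n\ge4$ there are additive instances with the following properties.*

1. *In the first, no symmetric distribution is ex-post PROP$c$ for any $c\le\sqrt n/12$.*
2. *In the second, with $k=\lfloor\log_4n\rfloor$, no symmetric distribution guarantees a positive fraction of $\mathrm{MMS}^d$ ex-post for any $d\le k\lfloor n/2\rfloor$. Nor is any ex-post $\alpha$-EF$c$ for $\alpha>0$ and $c<k/2$.*

*Proof.* In each instance, let $S$ be a bundle with the fewest goods in some outcome. By symmetry, every agent receives $S$ with positive probability. Put $t=\lfloor n/2\rfloor$. Agents not described below have arbitrary additive valuations.

(1) Let $h$ be a power of two with $n/4<h\le n/2$, and let $H$ be an $h\times h$ Hadamard matrix. There are $h$ types of goods, with $t$ copies of each. For each row $r$ and sign $\sigma$, one agent values type $\ell$ at $(1+\sigma H_{r\ell})/2\in\{0,1\}$.

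Let $e_\ell$ be the number of goods of type $\ell$ in $S$, minus $t/n$. Since $t/n\in[1/3,1/2]$, we have $|e_\ell|\ge1/3$. Since $S$ is smallest, $\sum_\ell e_\ell\le0$. From $\|He\|^2=h\|e\|^2\ge h^2/9$ we get $r,\sigma$ with $\sigma(He)_r\le-\sqrt h/3$. The corresponding agent $i$ has

$$v_i(S)-\mathrm{PS}_i=\tfrac12\Big(\sum_\ell e_\ell+\sigma(He)_r\Big)\le-\frac{\sqrt h}6<-\frac{\sqrt n}{12}.$$

Each good is worth at most $1$ to her, so the claim follows.

(2) There are $2k$ types, with $t$ copies of each. For each of the $\binom{2k}k\le n$ sets of $k$ types, one agent values goods of those types at $1$ and all others at $0$. Since $|S|\le2kt/n\le k$, one of these agents values $S$ at $0$. Her $\mathrm{MMS}^d$ is positive for $d\le kt$. When she receives $S$, another agent holds at least $kt/(n-1)\ge k/2$ goods that she values. ∎

## 4 Partial Allocations

### 4.1 Random Menus

**Definition 4.1 (Menu System).** A *menu system* consists of:

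- pairwise disjoint, possibly empty, sets of goods $T_1,\dots,T_q$, called *zones*;
- for each zone $j$, a list of $L_j\ge1$ *options*, each a subset of $T_j$;
- a vector $y$ with $0\le y_j\le L_j$.

A *ticket* is a number $t\in(0,1]$. The $k$-th option of zone $j$ is *available* at $t$ if $t\le y_j-k+1$. It is *sure* if it is available at every ticket, that is, if $k\le y_j$. A zone is *open* if all its options are sure.

If an option is available at some ticket, then all earlier options on its list are sure.

Each agent ranks the options by value. She breaks ties in favor of larger sets, and remaining ties by a fixed order. When we add options to a system, the ranking of the old ones is kept. Her *pick* $b_i(t)$ is her top option among those available at $t$. If none is available, she picks nothing and $b_i(t)=\emptyset$.

Let $x_{ij}$ be the probability that $i$ picks from zone $j$ at a uniform ticket. The *load* of zone $j$ is $\lambda_j(y)=\sum_ix_{ij}$. The system is *feasible* if every load is at most $1$. Three facts are immediate:

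- The loads sum to at most $n$, with equality if some option is sure.
- Raising coordinates other than $y_j$ cannot increase $\lambda_j$.
- The loads are continuous in $y$, since changing a coordinate by $\varepsilon$ affects a set of tickets of measure at most $\varepsilon$.

**Lemma 4.2 (Implementation).** *Every feasible menu system yields a risk-proof distribution over partial allocations. In every outcome, each agent $i$ receives $b_i(t_i)$ for some ticket $t_i$, and each zone of load $1$ serves exactly one agent. In particular, $v_i(A_i)\ge v_i(S)$ for every sure option $S$.*

*Proof.* Draw a matching between agents and zones with edge probabilities $x_{ij}$. An agent $i$ matched to zone $j$ draws $t_i$ uniformly from the tickets at which she picks from $j$. An unmatched agent draws it from the tickets at which she picks nothing. Set $A_i=b_i(t_i)$.

The bundles are disjoint because the zones are, and a zone of load $1$ is always matched. Each $t_i$ is uniform on $(0,1]$. For any agents $i,l$ and every ticket $t$ we have $v_i(b_i(t))\ge v_i(b_l(t))$. Hence $v_i(A_i)$ dominates $v_i(A_l)$. ∎

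**Lemma 4.3 (Saturation).** *In a feasible menu system, $y$ can be raised so that the system remains feasible, every non-open zone has load $1$, and at most $n-1$ zones are non-open.*

*Proof.* The feasible vectors that are coordinatewise at least the given one form a compact set. Choose $y$ in this set maximizing $\sum_jy_j$. A non-open zone of load below $1$ could be raised slightly, so every non-open zone has load $1$. In particular, there are at most $n$ of them.

Suppose that the set $I$ of non-open zones has size $n$. Then the entire load $n$ lies on $I$. Let $\varepsilon=\min_{j\in I}(L_j-y_j)>0$, and consider $y+\varepsilon p$ for probability vectors $p$ on $I$. Only options of zones in $I$ gain availability, so the total load on $I$ remains $n$. A zone in $I$ with $p_j=0$ still has load at most $1$. Therefore some zone with $p_j>0$ has load at least $1$.

Apply the KKM lemma to the closed sets $\{p:\lambda_j(y+\varepsilon p)\ge1\}$ for $j\in I$. It gives a vector $p$ at which all $n$ loads are at least $1$. They must all equal $1$, and all other loads are $0$. So $y+\varepsilon p$ is feasible, contradicting the choice of $y$. ∎

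We call this operation *saturating* the system. Sure options remain sure under it.

### 4.2 EF1 with Fewer than $n$ Unallocated Goods

The next proposition allows the zones to start from given sets, which we need in Section 5.

**Proposition 4.4.** *Let valuations be monotone, and let $C_1,\dots,C_n,R$ be pairwise disjoint sets of goods. There is a risk-proof distribution over partial allocations of their union in which every outcome $A$ satisfies the following.*

- *(a) Every $A_i$ contains one of the sets $C_j$.*
- *(b) If valuations are additive, then for every $i$ there are a nonempty $J\subseteq[n]$ and a set $G\subseteq R\setminus A_i$ with $|G|\le n-1$ such that*
$$|J|\,v_i(A_i)\ \ge\ \sum_{j\in J}v_i(C_j)+v_i(R\setminus G).$$
- *(c) If all $C_j$ are empty, then $A$ is EF1 and leaves at most $n-1$ goods of $R$ unallocated.*

*Proof.* Start with $n$ zones $T_j=C_j$, each with the single option $C_j$, and with $y=0$. Saturate. At least one zone is now open.

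Process the goods of $R$ one at a time. Add the current good to an open zone, and append the enlarged zone to its list as a new option, keeping $y$ unchanged. The new option is available at no ticket, so the system remains feasible. Saturate again.

At the end, apply Lemma 4.2. Some zone is open, so every agent always picks an option, and all $n$ loads equal $1$. Every option of zone $j$ contains $C_j$, which proves (a).

Let $J$ consist of the zones that are open at the end or that received a good of $R$. For each non-open $j\in J$, let $g_j$ be the last good it received. The zone was open just before that, so $T_j\setminus\{g_j\}$ is a sure option. There are at most $n-1$ such goods $g_j$.

For (b), let $G$ contain those $g_j$ for which the option $T_j$ is unavailable at $t_i$. No other option contains $g_j$, so $G\cap A_i=\emptyset$. For every $j\in J$, the set $T_j\setminus G$ is an option available at $t_i$. Thus $v_i(A_i)\ge v_i(T_j\setminus G)$, and summing over $J$ proves (b).

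For (c), the zones outside $J$ are empty. The options of a zone form a chain, so an agent picking from it takes its largest available option. Hence only the goods $g_j$ can be unallocated. Finally, removing the last-added good from a nonempty pick leaves an earlier option. That option is sure, so no agent envies it. ∎

Taking $R=\mathcal M$ and all $C_j$ empty proves Theorem 1.3(1).

### 4.3 EFX Ex-Post and MMS Approximation

*Proof of Theorem 1.3(2).* Start with one zone for each good, with that good as its only option, and with $y=0$. Saturate.

While two open zones have total load at most $1$, merge them and saturate again. The list of the merged zone consists of the two old lists, followed by its remaining nonempty subsets in order of size. Its coordinate of $y$ is the total length of the two old lists. Merging changes no option's availability, so it preserves feasibility. The process ends because each merge reduces the number of zones.

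Two invariants hold throughout. Each list contains all nonempty subsets of its zone, with every set after its nonempty proper subsets. Each zone with more than one good is the union of two sure options.

Apply Lemma 4.2 to the final system. Every nonempty proper subset of a pick is a sure option, so every outcome is EFX.

Let there be $f\le n-1$ non-open zones and $p$ open zones. The open zones have total load at most $n-f$. If $p\ge2$, any two of them have total load above $1$, so their total load exceeds $p/2$. Therefore

$$p\le2(n-f)-1,$$

and this also holds when $p\le1$.

Fix an outcome and an agent $i$. Put $\ell=v_i(A_i)$ and $\tau=\mathrm{TPS}_i^n$. Let $s\le f$ be the number of non-open zones consisting of a single good. Every other non-open zone is worth at most $2\ell$ to $i$, and every open zone at most $\ell$. Hence

$$n\tau\le\sum_g\min(v_i(g),\tau)\le s\tau+2(f-s)\ell+p\ell\le s\tau+\big(2(n-s)-1\big)\ell.$$

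Since $1\le n-s\le n$, this gives $\ell\ge\frac{n-s}{2(n-s)-1}\,\tau\ge\frac n{2n-1}\,\tau$. ∎

This fraction of the TPS is optimal even without an ex-ante requirement, as $2n-1$ identical goods show [2].

## 5 Main Result: Allocating All Goods

### 5.1 Handing Out the Leftovers

We first show why the leftovers cannot simply go to a random agent. Take three agents and two goods of value $1$. Give the agents $(1,1,0)$ goods or $(0,0,1)$ goods, each with probability $1/2$. This is risk-proof. If the leftover good goes to a uniformly random agent, then agent 3 sometimes receives two goods while the others never do. Risk-proofness is lost.

The following procedure avoids the problem. Let $D$ be a distribution over partial allocations, and let $2\le s\le n$. For each outcome $A$, fix a partition of its unallocated goods into possibly empty sets $E_1(A),\dots,E_s(A)$.

**Exchange procedure.**

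1. Draw $A\sim D$. Independently, choose distinct agents $h_1,\dots,h_s$ uniformly at random, and set $h_{s+1}=h_1$.
2. Toss an independent coin. With probability $1/n$, every $h_r$ receives $A_{h_r}\cup E_r(A)$. Otherwise, every $h_r$ receives $A_{h_{r+1}}\cup E_r(A)$.
3. Every agent $i$ who was not chosen receives $A_i$.

The result is always an allocation. Denote it by $B$.

**Lemma 5.1 (Exchange).** *Conditional on $h_r=i$, the distribution $\nu_r$ of $B_i$ does not depend on $i$. Conditional on $i$ not being chosen, $B_i$ is distributed as $A_i$. Consequently, if $D$ is risk-proof, so is the distribution of $B$.*

*Proof.* Condition on $h_r=i$ and on $A$. Agent $i$ receives $A_U\cup E_r(A)$ for a random index $U$. We have $U=i$ with probability $1/n$. For $l\ne i$, we have $U=l$ with probability $(1-\frac1n)\frac1{n-1}=\frac1n$. So $U$ is uniform on $\mathcal N$ and independent of $A$, whoever $i$ is. This proves the first claim. The second holds because the choice of agents is independent of $A$.

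Thus $B_i$ is distributed as $A_i$ with weight $1-s/n$, and as each $\nu_r$ with weight $1/n$. The terms $\nu_r$ cancel when two agents are compared:

$$\Pr[v_i(B_i)\ge x]-\Pr[v_i(B_j)\ge x]=\Big(1-\frac sn\Big)\Big(\Pr[v_i(A_i)\ge x]-\Pr[v_i(A_j)\ge x]\Big).$$

The right side is nonnegative when $D$ is risk-proof. ∎

### 5.2 A Balanced Partition with a Small Reserve

From now on, valuations are additive. A chosen agent may receive anyone's bundle, so we need all bundles to be nearly acceptable to all agents. Proposition 3.1 shows that the errors can be $\Omega(\sqrt n)$ goods. We show that they can nevertheless all be charged to one small set of goods.

**Lemma 5.2 (Small Support).** *For every $S\subseteq\mathcal M$ and $z\in[0,1]^S$, there is $z'\in[0,1]^S$ with $v_i\cdot z'=v_i\cdot z$ for all $i$, with $|z'|\le|z|$, and with support of size at most $|z'|+n$.*

*Proof.* Minimize $|z'|$ over the points of $[0,1]^S$ satisfying the $n$ equations, and take an optimal vertex. It has at most $n$ coordinates outside $\{0,1\}$, and at most $|z'|$ coordinates equal to $1$. ∎

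**Lemma 5.3 (Multicolor Beck–Fiala [4, 10]).** *Let $w_i$ be finitely many nonnegative additive functions on a finite set $S$, with $\sum_iw_i(g)\le1$ for every $g\in S$. Then $S$ has a partition $C_1,\dots,C_n$ with $|w_i(C_j)-w_i(S)/n|\le2$ for all $i,j$.*

*A proof of this known result is included in Appendix A.*

**Lemma 5.4 (Reserve).** *There are a set $R$ with $|R|\le2n^2+n$ and a partition $C_1,\dots,C_n$ of $\mathcal M\setminus R$ such that*

$$\mathrm{PS}_i-\frac{2v_i(R)}n\ \le\ v_i(C_j)\ \le\ \mathrm{PS}_i\qquad\text{for all }i,j.\tag{1}$$

*Proof.* Agents with $v_i(\mathcal M)=0$ satisfy (1) trivially, so we omit them from the sums below. Let $z$ maximize

$$\sum_i\ln(v_i\cdot z)-\frac{|z|}{2n}$$

over $[0,1]^{\mathcal M}$, with $\ln 0=-\infty$. The maximum is attained, and $a_i=v_i\cdot z$ is positive for every $i$. By Lemma 5.2 we may choose the maximizer so that its support $R$ has size at most $|z|+n$.

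Put $\pi_g=\sum_iv_i(g)/a_i$. The first-order conditions give $\pi_g\ge\frac1{2n}$ for $g\in R$, and $\pi_g\le\frac1{2n}$ for $g\notin R$. The first of these implies

$$\frac{|z|}{2n}\le\sum_gz_g\pi_g=\sum_i\frac{v_i\cdot z}{a_i}\le n.$$

Hence $|R|\le2n^2+n$.

The second shows that the functions $w_i=2n\,v_i/a_i$ satisfy the hypothesis of Lemma 5.3 on $\mathcal M\setminus R$. The resulting partition has

$$\Big|v_i(C_j)-\frac{v_i(\mathcal M\setminus R)}n\Big|\le\frac{a_i}n\le\frac{v_i(R)}n.$$

Since $v_i(\mathcal M\setminus R)/n=\mathrm{PS}_i-v_i(R)/n$, this is (1). ∎

### 5.3 Proof of Theorem 1.1

Take $R,C_1,\dots,C_n$ from Lemma 5.4. Apply Lemma 5.2 to the constant vector $2/n$ on $R$, and let $Z_1$ be the resulting support. Do the same on $R\setminus Z_1$ to obtain $Z_2$. Then for every $i$,

$$v_i(Z_1)\ge\frac2n\,v_i(R),\qquad v_i(Z_2)\ge\frac2n\,v_i(R\setminus Z_1),\qquad |Z_1|,|Z_2|\le5n+2.\tag{2}$$

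Apply Proposition 4.4 to $C_1,\dots,C_n$ and $R\setminus(Z_1\cup Z_2)$. The resulting distribution never allocates a good of $Z_1\cup Z_2$. Run the exchange procedure with $s=2$, where $E_2(A)=Z_2$ and $E_1(A)$ contains all other unallocated goods. In particular, $Z_1\subseteq E_1(A)$. By Lemma 5.1, the result is a risk-proof distribution over allocations.

Fix an outcome $B$ and an agent $i$. Write $v=v_i$, $P=\mathrm{PS}_i$ and $\rho=v(R)/n$. We claim that there is a set $W\subseteq R\setminus B_i$ with $|W|\le11n+3$ and

$$v(B_i)\ \ge\ P-\frac2n\,v(W).\tag{3}$$

**Agent $i$ is chosen.** By Proposition 4.4(a), her bundle contains some $C_j$, which is worth at least $P-2\rho$ by (1). If $i=h_1$, she also receives $Z_1$, and (2) gives (3) with $W=\emptyset$. If $i=h_2$, she also receives $Z_2$, and (2) gives (3) with $W=Z_1$.

**Agent $i$ is not chosen.** Then $B_i=A_i$. Take $J$ and $G$ from Proposition 4.4(b). Put $k=|J|$ and $W=Z_1\cup Z_2\cup G$. This set lies in $R\setminus B_i$ and has at most $11n+3$ goods. Moreover,

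$$k\,v(B_i)\ \ge\ \sum_{j\in J}v(C_j)+v(R\setminus W).\tag{4}$$

If $k\ge n/2$, we use the upper bound in (1). The right side of (4) equals

$$v(\mathcal M)-v(W)-\sum_{j\notin J}v(C_j)\ \ge\ nP-v(W)-(n-k)P\ =\ kP-v(W).$$

Dividing by $k$ gives (3).

If $k<n/2$, we use the lower bound in (1). Dividing (4) by $k$ gives

$$v(B_i)\ \ge\ P-2\rho+\frac2n\,v(R\setminus W)\ =\ P-\frac2n\,v(W).$$

This proves the claim.

Finally, $|W|\le12n$. For $n\ge3$ this follows from $|W|\le11n+3$, and for $n=2$ from $|W|\le|R|\le10$. Let $X$ consist of the 24 goods of $W$ that $i$ values most, or all of $W$ if it has fewer. Then $v(X)\ge\frac{24}{12n}v(W)=\frac2nv(W)$. By (3), $v(B_i\cup X)\ge P$, so $B$ is PROP24. ∎

## 6 Beyond Proportionality

### 6.1 Maximin Shares

Here we protect the two chosen agents with bundles that every agent finds acceptable on their own.

*Proof of Theorem 1.2(1).* Let $\mu=8\ln(4n)$, so that $d\ge n+4\mu$, and let $\tau_i=\mathrm{TPS}_i^d$. For each agent with $\tau_i>0$, define an additive function by

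$$u_i(g)=\min(v_i(g),\tau_i)/\tau_i\in[0,1].$$

Then $u_i(\mathcal M)=d$.

Place each good independently in $Z_1$ with probability $\mu/d$, in $Z_2$ with probability $\mu/d$, and otherwise in neither. By the Chernoff bounds, each of the events

$$u_i(Z_1)\le\mu/2,\qquad u_i(Z_2)\le\mu/2,\qquad u_i(Z_1\cup Z_2)\ge4\mu$$

has probability at most $1/(4n)$. There are at most $3n$ such events, so we can fix $Z_1,Z_2$ for which none occurs.

Since $\mu/2\ge1$, both sets are worth at least $\tau_i$ to every agent $i$. The set $\mathcal M'=\mathcal M\setminus(Z_1\cup Z_2)$ has $u_i(\mathcal M')\ge n$ whenever $\tau_i>0$. So every agent's ordinary TPS for $\mathcal M'$ is at least $\tau_i$.

Apply Theorem 1.3(2) to $\mathcal M'$. Then run the exchange procedure with $s=2$ and $Z_r\subseteq E_r(A)$. The result is risk-proof by Lemma 5.1. A chosen agent gets at least $\tau_i$, and every other agent gets at least $\tau_i/2$. As $\tau_i\ge\mathrm{MMS}_i^d$, the claim follows. ∎

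Pairing up the bundles of a partition shows that $\mathrm{MMS}_i^d\ge2\,\mathrm{MMS}_i^{2d}$. So this distribution also gives every agent her full 1-out-of-$2d$ maximin share.

### 6.2 Envy

For envy, the leftovers must be spread over many agents. We split the goods into two parts and choose each agent for the exchange in only one of them.

*Proof of Theorem 1.2(2).* We divide the goods into rounds. In round $k$, make each remaining good a zone with that good as its only option, and saturate from $y=0$. Let $Y_k$ be the set of goods of positive load, and remove it. Lemma 4.2 gives a risk-proof distribution over partial allocations of $Y_k$, with at most one good per agent. It has three properties.

- *Each agent values her pick at least as much as any good of a later round.* Such a good has load $0$, so its zone is open.
- *The set $Y_k$ is nonempty.* Either some zone is non-open and has load $1$, or some option is sure and the total load is $n$. Hence the rounds exhaust $\mathcal M$.
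- *At most $n-1$ goods of $Y_k$ are unallocated.* At most $n-1$ zones are non-open. An open zone of positive load is some agent's top open zone, so $|Y_k|\le2n-1$. If an open zone exists, then $n$ goods are allocated. Otherwise all of $Y_k$ is.

Draw the rounds independently. Let $D_1$ combine the odd rounds and $D_2$ the even rounds. Both are risk-proof, since values add over independent rounds.

Order the agents uniformly at random. Run the exchange procedure on $D_1$ with the first $\lfloor n/2\rfloor$ agents as $h_1,h_2,\dots$. Run it on $D_2$ with the remaining agents, using an independent coin. Both groups have at least two members, as $n\ge4$. Since $2\lfloor n/2\rfloor\ge n-1$, we can let each set $E_r$ contain at most two goods from each round. Together, the two procedures allocate all goods.

**Risk-proofness.** Condition on an agent's position in the order. Her goods from the part in which she is chosen have a distribution that depends only on that position, by Lemma 5.1. Her goods from the other part are her original bundle in that part, and are independent of the former. Hence $v_i(B_i)$, given that $i$ has position $r$, dominates $v_i(B_j)$, given that $j$ has position $r$. Averaging over $r$ proves risk-proofness.

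**The ex-post bound.** Fix agents $i$ and $j$. Agent $j$ gets at most one good in each round of one parity, and at most three in each round of the other. So she gets at most four goods in any two consecutive rounds.

Agent $i$ keeps her picks in rounds $k_0,k_0+2,\dots$, for some $k_0\in\{1,2\}$. Let $X$ be $j$'s goods from the first $k_0$ rounds, so $|X|\le4$. For each $k=k_0,k_0+2,\dots$, agent $i$ values $j$'s goods from rounds $k+1$ and $k+2$ at no more than four times her own pick in round $k$. Summing gives $v_i(B_j\setminus X)\le4\,v_i(B_i)$. ∎

## 7 Conclusion

Minimizing variances can conflict with ex-post fairness [3], but treating risk fairly need not. For additive valuations, one lottery can allocate all goods, be exactly envy-free under every attitude to risk, and keep every agent within a constant number of goods of her proportional share. Symmetric lotteries cannot do this.

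We have not shown that any loss relative to the risk-neutral guarantees is necessary. The main open question is whether a risk-proof distribution that allocates all goods can be ex-post EF1, or even envy-free up to a constant number of goods with no multiplicative loss. It is also open whether 24 can be replaced by 1, whether $d=n$ is possible in Theorem 1.2(1) with some constant fraction, and whether the distribution of Theorem 1.1 can be sampled in polynomial time.

## Appendix A: Missing Proof from Section 5

*Proof of Lemma 5.3.* Start with $x_{gj}=1/n$ for every $g\in S$ and $j\in[n]$. We maintain $x_{gj}\in[0,1]$ and $\sum_jx_{gj}=1$. Call a variable *floating* if it lies strictly between $0$ and $1$. Call a pair $(i,j)$ *active* if

$$\sum_{g:\ x_{gj}\text{ is floating}}w_i(g)>2.$$

Suppose that there are $f>0$ floating variables. The displayed sums, over all pairs $(i,j)$, total at most $f$. So fewer than $f/2$ pairs are active. A good with a floating variable has at least two, so at most $f/2$ goods have one.

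We want to change only floating variables, while preserving $\sum_jx_{gj}$ for these goods and $\sum_gw_i(g)x_{gj}$ for the active pairs. This imposes fewer than $f$ homogeneous linear equations, so a nonzero direction exists. Move along it until some floating variable reaches $0$ or $1$, and repeat. When no variable floats, set $C_j=\{g:x_{gj}=1\}$.

At the first moment when $(i,j)$ is not active, $\sum_gw_i(g)x_{gj}$ still equals $w_i(S)/n$. From then on, only the variables floating at that moment can change, each by at most $1$. Their weights total at most $2$. Hence $|w_i(C_j)-w_i(S)/n|\le2$. ∎
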